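# Minimax optimal seriation under heavy tails and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the ordering hidden in a permuted Robinson matrix, when the noise has only a moment of order $q>1$ and a fraction $\varepsilon$ of every row consists of outliers. Assuming only a lower bound on the slope of the matrix, we determine the minimax maximum error at every noise level, up to numerical constants, and attain it in polynomial time. This strengthens the main theorem of [Issartel et al., 2024], which treats uncorrupted sub-Gaussian observations of a bi-Lipschitz matrix. In the regime of that theorem, our algorithm runs in expected time $O(n^2\log n)$.

## 1 Introduction

Seriation asks for an arrangement of $n$ objects on a line in which similar objects are close. The question goes back to the dating of archaeological deposits [Robinson, 1951], and it now appears in genome assembly and network analysis. Similarities in these fields are often counts with a few very large values, and some measurements are simply wrong. The sharp guarantees known for seriation do not cover such data.

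### 1.1 Seriation problem

**Model.** Let $F\in\mathbb R^{n\times n}$ be an unknown Robinson matrix, that is, a symmetric matrix whose entries decrease away from the diagonal. Let $\pi$ be an unknown permutation of $[n]$. We observe a symmetric matrix $A$ such that
$$A_{ij}=F_{\pi_i\pi_j}+\sigma E_{ij}\qquad\text{for all } i<j \text{ with }\{i,j\}\notin\mathcal O. \tag{1}$$
The $E_{ij}$ are independent and centered, with $\mathbb E|E_{ij}|^q\le1$ for some $q>1$. They need not be symmetric or identically distributed. Diagonal entries play no role.

The outlier set $\mathcal O$ is an unknown graph of maximum degree at most $\varepsilon n$, on which the values of $A$ are arbitrary. The graph and these values may be chosen with knowledge of $F$, $\pi$ and the noise distributions, but independently of the realization of $E$.

**Objective.** An ordering cannot be told apart from its reverse $\pi^{rev}=n+1-\pi$. We therefore use the loss
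$$L_{\max}(\hat\pi,\pi)=\frac1n\min\big\{\|\hat\pi-\pi\|_\infty,\ \|\hat\pi-\pi^{rev}\|_\infty\big\}.$$
It requires every object to be well placed, although every row of $A$ may contain outliers.

### 1.2 Main contribution

[Issartel et al., 2024] consider sub-Gaussian noise, no outliers, and matrices with slopes between $\alpha$ and $\beta$. For $n\ge C_{\alpha,\beta,\sigma}$, their algorithm SALB achieves the optimal error $(\sigma/\alpha)\sqrt{\log(n)/n}$ in time $O(n^5)$. The general form of their theorem still requires $\sigma/\alpha\lesssim(n/\log n)^{1/4}$. We prove the following.

1. In model (1), under a lower slope $\alpha$ alone and for $\varepsilon$ below a numerical constant, the minimax rate is
$$\frac\sigma\alpha\,\rho_n,\qquad \rho_n=\sqrt{\frac{\log n}{n}}+\Big(\varepsilon+\frac{\log n}{n}\Big)^{1-1/q}.$$
2. A polynomial-time algorithm attains this rate for all $\alpha,\sigma,q$. For fixed $\alpha,\sigma,q$, its running time is linear in the size of the input, up to a logarithm.
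3. No estimator attains this rate in general if the outliers may depend on the realized noise.

Our procedure, Seriation by Purified Anchors (SPA), compares two objects through anchors lying on one side of both. Clipping the entries controls large values, but leaves a difficulty. A correct anchor may contribute a signal of order only $\alpha$, whereas a misplaced anchor can contribute the whole clipping level, which is much larger. A vanishing fraction of misplaced anchors can thus reverse a comparison. The core of SPA is a step that removes all badly misplaced anchors.

### 1.3 Related literature

Noiseless seriation is solved by the spectral method of [Atkins et al., 1998]. With noise, the maximum error is studied in [Janssen and Smith, 2020, Giraud et al., 2021, Natik and Smith, 2021] and, closest to us, in [Issartel et al., 2024]. Recent work treats graphons with sharp boundaries [Janssen et al., 2026] and active sampling [Cheshire and Issartel, 2025]. These papers use Bernoulli or sub-Gaussian observations. We know of no earlier minimax result for this loss under heavy tails or outliers.

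[Issartel et al., 2024] also work under averaged Lipschitz conditions, which a revision of their paper develops with the algorithm SABRE. Those conditions allow banded matrices. They neither imply nor follow from our assumption.

Several of our ingredients are borrowed. The final comparison over a left or right set, with sample splitting, adapts the refinement step of SALB. Clipping goes back to [Huber, 1964]. The use of a semidefinite program to limit the influence of a few misclassified objects is due to [Liu and Moitra, 2022] in community detection, where the loss is an average. To reach a maximum-error bound, we combine a program of this kind with multiplicative weights [Littlestone and Warmuth, 1994] on small fresh samples. Quicksort with imprecise comparisons is analyzed in [Acharya et al., 2018].

**Organization.** Section 2 states the main results and Section 3 describes SPA. Section 4 treats other observation models, and Section 5 concludes. The appendices contain the proofs.

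**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The nuclear, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The product $\circ$ and the order $\le$ are entrywise, while $\preceq$ is the semidefinite order. We set $f_{ij}=F_{\pi_i\pi_j}$ and call $x_i=(\pi_i-1/2)/n$ the position of $i$.

## 2 Result for matrices with a minimal slope

### 2.1 Seriation error

**Assumption 2.1** (Minimal slope). For $\alpha>0$, let $\mathcal R[\alpha]$ be the set of symmetric matrices $F$ such that
$$F_{ki}-F_{kj}\ge\alpha\frac{|i-j|}{n}\qquad\text{whenever }k<i<j\ \text{ or }\ j<i<k.$$

This class contains the bi-Lipschitz class $\mathcal{BL}[\alpha,\beta]$ of [Issartel et al., 2024] for every $\beta$. Its elements may have jumps and unbounded entries.

SPA is randomized. It takes as inputs $\sigma,q,\varepsilon$ and a pilot size $m$, which is a multiple of a numerical constant $K$. It does not use $\alpha$.

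**Theorem 2.1.** *There exist numerical constants $c,C>0$ such that the following holds for all $n\ge C$, $q>1$, $\alpha,\sigma>0$, $\varepsilon\in[0,c]$ and $F\in\mathcal R[\alpha]$. With $m=K\lfloor n/(100K)\rfloor$, SPA runs in polynomial time and, with probability at least $1-n^{-2}$,*
$$L_{\max}(\hat\pi,\pi)\le C\,\frac\sigma\alpha\left[\sqrt{\frac{\log n}{n}}+\Big(\varepsilon+\frac{\log n}{n}\Big)^{1-1/q}\right]. \tag{2}$$

Taking $q=2$ and $\varepsilon=0$ recovers the bound of [Issartel et al., 2024, Theorem 2.1] under a variance condition alone. The requirement on $n$ no longer involves $\alpha$, $\beta$ or $\sigma$. Recovery is exact whenever the right side of (2) is below $1/n$.

In the regime of that earlier theorem, a much smaller pilot suffices.

**Corollary 2.2.** *If $n$ exceeds a constant depending only on $\sigma/\alpha$ and $q$, then Theorem 2.1 also holds with $m=K\lceil\log^2n\rceil$. The expected running time is then $O(n^2\log n)$.*

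### 2.2 Optimality

Every term in (2) is necessary, even when $F$ is known to equal $(F_0)_{ij}=-\alpha|i-j|/n$.

**Theorem 2.3.** *There exist numerical constants $c,C>0$ such that the following holds for all $n\ge C$, $q>1$, $\alpha,\sigma>0$ and $\varepsilon\in[0,1]$. If $r=\sigma\rho_n/\alpha\ge C/n$, then*
$$\inf_{\hat\pi}\ \sup\ \mathbb P\big[L_{\max}(\hat\pi,\pi)\ge c\,(r\wedge1)\big]\ge\frac13,$$
*where the supremum is over all permutations, noise distributions and outliers allowed by (1) with $F=F_0$.*

## 3 Description of SPA

For $N\in\{m,n\}$, define
$$t_N=\varepsilon+\frac{\log n}{N},\qquad \tau_N=4\sigma t_N^{-1/q},\qquad\rho_N=\sqrt{\frac{\log n}{N}}+t_N^{1-1/q}.$$
The *vote* $Y(k;i,j)$ is the difference $A_{ki}-A_{kj}$ clipped to $[-\tau_N,\tau_N]$. We take $N=m$, except in `Compare`, where $N=n$.

Fix $J=150$, $K=6J+1$ and $\theta=1/(40(J+1))$. Let $R$ and $C_0$ be large numerical constants, with $R$ an integer. Set
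$$\ell=m/K,\qquad T=\lceil5\log_2n\rceil,\qquad\mu=\lfloor\ell/(4T)\rfloor,\qquad\delta=C_0\sigma\rho_m.$$
The *cells* are $Q_b=[b/K,(b+1)/K)$ for $0\le b\le6J$. The *windows* are $I_a=\bigcup_{|b-6a|\le2}Q_b$ for $0\le a\le J$. Consecutive windows are separated by one cell.

**Algorithm 1** Seriation by Purified Anchors (SPA)

1. Draw three disjoint *pilots*, each a uniformly random list of $3m$ objects.
2. For each pilot:
   - `RoughCells` assigns $m$ pilot objects to cells, most of them correctly.
   - `Purify` extracts anchor sets $V_0,\dots,V_J$ located in $I_0,\dots,I_J$.
   - `Locate` gives a coarse position to every object outside the pilot.
3. Sort $[n]$ by randomized quicksort with the rule `Compare`, and output the ranks $\hat\pi$.

### 3.1 Rough estimation of the cells

Let $G$ consist of the first $m$ objects of the pilot, and group the others into $m$ consecutive pairs $(i_p,j_p)$. Form the matrix $D_{pk}=Y(k;i_p,j_p)$, $k\in G$. To estimate the sign of its signal, we maximize $\sum_{p,k}(X^+_{pk}+X^-_{pk})$ over $X^\pm\ge0$ and $\Xi^\pm$, subject to
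$$X^++X^-\le1,\qquad\|X^\pm\|_*\le\sqrt R\,m,\qquad\pm X^\pm\circ D\ge\Xi^\pm,\qquad\|\Xi^\pm\|\le\delta m. \tag{3}$$

We then apply classical multidimensional scaling to the columns of $X=X^+-X^-$. Let $\hat d_{kl}=\|X_{\cdot k}-X_{\cdot l}\|_1/(2m)$ and $\hat\Gamma=-\frac12\Pi[\hat d_{kl}^{\,2}]\Pi$, where $\Pi$ is the projection orthogonal to $\mathbf 1$. Let $v$ minimize $\|\hat\Gamma-vv^\top\|_F$. `RoughCells` sorts $G$ by $v$ and cuts it into consecutive sets $\hat Q_0,\dots,\hat Q_{6J}$ of size $\ell$.

### 3.2 Purification of the anchors

`Purify` maintains pools $U_a$, initially equal to $\hat Q_{6a}$. Each candidate $i$ in a pool has a level $\lambda_i$, initially $0$.

**Algorithm 2** `Purify`. Repeat the following $T$ times.

1. For each $a$, draw $k_1^a,\dots,k_\mu^a$ uniformly without replacement among the candidates of level $0$ in $U_a$. Remove them from $U_a$.
2. Run the two tests of each pool. Raise by one the level of every candidate that fails at least one.
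3. If some pool has more than $\ell/2$ candidates of positive level, lower all positive levels in all pools by one. We call this a *shift*.

At the end, output a list $V_a$ of $\lfloor\ell/4\rfloor$ candidates of level $0$ from each pool.

A test of $U_a$ is a matrix $D$ with columns $s\in[\mu]$. Its rows are the pairs $p=(i,j)$, where $i\in U_a$ and $j$ ranges over $\ell$ *pivots*.

| Pool | Pivots | Entry $D_{ps}$ | Positions $x_i$ targeted |
|---|---|---|---|
| $0<a<J$ | $\hat Q_{6a-1}$ | $Y(k_s^J;i,j)$ | left of $I_a$ |
| $0<a<J$ | $\hat Q_{6a+1}$ | $Y(k_s^0;i,j)$ | right of $I_a$ |
| $a=0$ | $\hat Q_1$ | $Y(k_s^J;j,i)$ | between $I_0$ and $I_J$ |
| $a=0$ | $\hat Q_1$ | $Y(i;k_s^1,k_s^2)$ | in $I_J$ |
| $a=J$ | $\hat Q_{6J-1}$ | $Y(k_s^0;j,i)$ | between $I_0$ and $I_J$ |
| $a=J$ | $\hat Q_{6J-1}$ | $Y(i;k_s^2,k_s^1)$ | in $I_0$ |

In the fourth and sixth lines, the pivot only repeats the row $\ell$ times.

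For each test, we minimize $\operatorname{tr}\Sigma$ over numbers $u_p\in[0,1]$, vectors $Z_p\in[0,1]^\mu$, and matrices $\Xi,\Sigma$, subject to
$$\begin{gathered}\sum_p(1-u_p)\le\theta\ell^2,\qquad\|\Xi\|\le\delta\ell\sqrt\mu,\\ (u_p\mathbf 1-Z_p)(u_p\mathbf 1-Z_p)^\top\preceq\Sigma,\qquad\sum_s\min\{Z_{ps}D_{ps},\Xi_{ps}\}\ge-\delta\mu\quad\text{for all }p.\end{gathered} \tag{4}$$
In words, the program discards as few columns as possible so that most rows become nonnegative up to noise. Row $p$ is *rejected* if $u_p<1/2$. If (4) is infeasible, no row is rejected. A candidate *fails* the test if at least $\ell/2$ of its rows are rejected.

### 3.3 From anchors to an ordering

For $i$ outside the pilot, let $c_i$ be the number of $a\in[J]$ such that
$$\sum_sY\big(i;V_a[s],V_{a-1}[s]\big)>0. \tag{5}$$
`Locate` returns $y_i=6c_i/K$. For the second and third pilots, we replace $y$ by $1-y$ if this brings it closer to the first pilot's vector, in maximum norm over the objects outside all pilots.

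`Compare`$(i,j)$ uses the vector $y$ of the first pilot that contains neither $i$ nor $j$. The sums below run over objects outside that pilot.

- If $|y_i-y_j|>0.1$, it orders $i$ and $j$ by $y$.
- Otherwise, if $y_i+y_j\ge1$, it puts $i$ first when $\sum_{k:\,y_k\le0.4}Y(k;i,j)$ is positive, and $j$ first when it is negative.
- Otherwise, it puts $i$ first when $\sum_{k:\,y_k\ge0.6}Y(k;i,j)$ is negative, and $j$ first when it is positive.

Ties are broken by index.

## 4 Beyond the basic observation model

### 4.1 Sparse graphs and missing entries

Since Theorem 2.1 needs only a variance bound, it applies directly to sparse data. Let $F\in\mathcal R[\alpha]$ have entries in $[0,1]$, and take $q=2$ and $\varepsilon=0$.

If $A_{ij}\sim\mathrm{Bernoulli}(pf_{ij})$, the slope is $p\alpha$ and the variance is at most $p$. The error is then at most $C\alpha^{-1}\sqrt{\log(n)/(np)}$. For fixed $\alpha$, this is informative down to degrees of order $\log n$.

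Suppose instead that each entry of (1) is observed independently with probability $p$, and that missing entries are set to zero. The slope is again $p\alpha$ and the variance is at most $p(1+\sigma^2)$. The error is at most $C\alpha^{-1}\sqrt{(1+\sigma^2)\log(n)/(np)}$.

### 4.2 Outliers that depend on the noise

The independence of the outliers from $E$ cannot be dropped.

**Proposition 4.1.** *Let $q=2$, $F=F_0$, $\kappa=\sigma/\alpha\ge5$ and $\varepsilon=5/\kappa^3$. Suppose that the outliers may be chosen after seeing $E$. For $n$ large enough in terms of $\kappa$, every estimator has $L_{\max}\ge1/4$ with probability at least $1/3$ on some instance.*

For these parameters and large $n$, the right side of (2) is $O(\kappa^{-1/2})$, which is arbitrarily small for large $\kappa$. A separation between the two kinds of adversary is known for mean testing [Canonne et al., 2023].

## 5 Discussion

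The sub-Gaussian rate of seriation needs only two moments and a lower slope. Heavier tails and outliers have an exact cost, and the optimal rate remains achievable in polynomial time.

Our numerical constants are very conservative, and we do not identify the largest tolerable $\varepsilon$. SPA needs to know $q$ and upper bounds on $\sigma$ and $\varepsilon$. We also leave open the case of banded matrices, and the exact rate against the adversary of Section 4.2.

## A Proof of Theorem 2.1 and Corollary 2.2

### A.1 Choice of the pilot size and general result

**Theorem A.1.** *There is a numerical constant $c_0>0$ with the following property. Let $F\in\mathcal R[\alpha]$, and let $m\le n/100$ be a multiple of $K$ such that*
$$t_m\le c_0,\qquad\sigma\rho_m\le c_0\alpha. \tag{6}$$
*Then (2) holds with probability at least $1-n^{-2}$. Whether or not $\sigma\rho_m\le c_0\alpha$, the expected running time is $O(n^2\log n)+m^{O(1)}$.*

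Both results follow with $c=c_0/2$. For Theorem 2.1, we have $t_m\le c_0$ and $\rho_m\le200\rho_n$ once $n$ exceeds a numerical constant. If the second condition in (6) fails, then (2) is trivial for $C\ge200/c_0$.

For Corollary 2.2, the bound is trivial if $\sigma\varepsilon^{1-1/q}>c_0\alpha/2$. Otherwise (6) holds for large $n$, since $\rho_m\le\varepsilon^{1-1/q}+(\log n)^{-(1-1/q)}+(\log n)^{-1/2}$.

We now prove Theorem A.1. We condition on $\mathcal O$ and on the outlier values, so the entries of $A$ above the diagonal are independent.

Four constants are chosen in this order: $\eta$ small, $R$ large, $C_0$ large, $c_0$ small. In the rest of the proof, $C$ denotes numerical constants that do not depend on these four. The definitions give
$$\tau_Nt_N\le4\sigma\rho_N,\qquad\sigma\rho_N\le\sqrt{t_N}\,\tau_N. \tag{7}$$
Put $\gamma=\alpha\wedge\tau_m$. By (6) and (7), we have $\delta/\gamma\le C_0\sqrt{c_0}$ and $m\ge\log(n)/c_0$. We may thus take $\delta/\gamma$ as small, and $m/\log n$ as large, as needed.

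### A.2 Error of the votes

**Lemma A.2.** *Fix distinct $k,i,j$ and let $\Delta=f_{ki}-f_{kj}$. Then $Y(k;i,j)=M+B+\xi$, where $\xi=Y-\mathbb EY$ and $M,B$ are deterministic, with*

- *$M\Delta\ge0$ and $|M|\ge\frac12(|\Delta|\wedge\tau_N)$;*
- *$|B|\le2\sigma\rho_N$ if neither entry is an outlier, and $|B|\le2\tau_N$ otherwise;*
- *$|\xi|\le2\tau_N$ and $\mathbb E\xi^2\le16\sigma^2\rho_N^2N/\log n$.*

*Proof.* We drop the index $N$. Let $e$ be the centered version of $A_{ki}-A_{kj}$, so that $\mathbb E|e|^q\le(2\sigma)^q$. Clipping is $1$-Lipschitz, hence $\mathbb E\xi^2\le\mathbb E(|e|\wedge2\tau)^2$. For $q\ge2$, this is at most $4\sigma^2$. For $q<2$, it is at most $(2\sigma)^q(2\tau)^{2-q}\le16\sigma^2t^{2-2/q}/t$. Both bounds give the third claim.

If an outlier is involved, take for $M$ the clipped value of $\Delta$. Otherwise assume by symmetry that $\Delta\ge0$, and let $\Delta'=\Delta\wedge(\tau/2)$. Then $Y\ge\Delta'+e-(e-\tau/2)_+$, and
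$$\mathbb E(e-\tau/2)_+\le(2\sigma)^q(\tau/2)^{1-q}=2\sigma t^{1-1/q}.$$
So $M=\max(\mathbb EY,\Delta')$ works. $\square$

We use two concentration bounds, each valid with probability at least $1-n^{-10}$. By Bernstein's inequality and (7), a sum of at most $N$ independent variables $\xi$ satisfies
$$\Big|\sum\xi\Big|\le C\sigma\rho_NN. \tag{8}$$

Next, consider a matrix with at most $m\le n$ rows and columns. Suppose its entries are independent, centered, bounded by $b$, and of variance at most $w$. Its norm is then at most $C(\sqrt{mw}+b\sqrt{\log n})$, by [Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13] applied to the symmetric dilation. For a matrix of independent variables $\xi$, some of which may be replaced by zero, this gives
$$\|\xi\|\le C\sigma\rho_m\,m/\sqrt{\log n}. \tag{9}$$

### A.3 Error of the pilot steps

Call a pilot *typical* if it has the following properties.

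- **(P1)** For every interval $I\subset[0,1]$, the number of $k\in G$ with $x_k\in I$ is within $m/R$ of $m|I|$. At least $m|I|^2-m/R$ pairs have both positions in $I$.
- **(P2)** At most $3m/R$ pairs satisfy $|x_{i_p}-x_{j_p}|\le1/R$.
- **(P3)** Every object has at most $Ct_mm$ neighbors in the pilot for the graph $\mathcal O$.

A pilot is typical with probability at least $1-n^{-5}$. Indeed, exposing it one object at a time turns each count in (P1) and (P2) into a martingale with increments at most $2$. Azuma's inequality and a union bound over $O(n^2)$ intervals give these two properties. Property (P3) is the Chernoff bound for hypergeometric variables.

**Proposition A.3.** *Given a typical pilot, the following holds with probability at least $1-2n^{-10}$, possibly after replacing $x$ by $1-x$. At most $\eta\ell$ objects $k$ lie in a set $\hat Q_b$ with $x_k\notin Q_b$.*

Replacing $x$ by $1-x$ amounts to reversing both $F$ and $\pi$, which leaves the model unchanged.

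**Proposition A.4.** *Condition on a typical pilot and on an outcome of `RoughCells` as in Proposition A.3. With probability at least $1-n^{-4}$, we have $x_k\in I_a$ for all $a$ and all $k\in V_a$.*

These propositions are proved in Appendices B and C.

### A.4 Proof of Theorem A.1

We work on the event that both propositions hold for the three pilots.

*Coarse positions.* The sets $V_a$ depend only on entries inside the pilot, so they are independent of the entries in (5). By Lemma A.2, (P3) and (8), each sum (5) is within $C\sigma\rho_mm$ of the sum of its terms $M$.

Let $x_i\in Q_b$. If $b\ge6a+3$, then $i$ lies to the right of $I_a$, and each term $M$ is at least $\gamma/(2K)$. If $b\le6a-9$, each is at most $-\gamma/(2K)$. As $\delta/\gamma$ is small, the sum has the corresponding sign. Hence $|6c_i-b|\le8$ and
$$|y_i-x_i|\le9/K<0.01.$$
Some object outside all pilots has position at most $0.1$. The alignment step therefore gives the three vectors a common orientation, which we take to be that of $x$.

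*Comparisons.* The first rule of `Compare` is always right. In the second rule, $x_i,x_j\ge0.44$, while the sum runs over at least $n/4$ objects with $x_k\le0.41$. The third rule is symmetric.

Before alignment, the sets $\{y\le0.4\}$ and $\{y\ge0.6\}$ depend only on entries with an index in the pilot, and alignment can only exchange them. The sums use no such entry. We can thus apply (8) to every pilot, both of its sets, and all pairs outside the pilot and the set.

Each sum involves at most $2\varepsilon n$ outliers. By (7), it is within $C\sigma\rho_nn$ of a signal of the correct sign and of size at least $\frac n8(\alpha|x_i-x_j|\wedge\tau_n)$. Since $\sigma\rho_n\le\sqrt{c_0}\,\tau_n$, `Compare` is right whenever
$$|x_i-x_j|>d:=C\sigma\rho_n/\alpha.$$
All the failure probabilities add up to less than $n^{-2}$.

*Sorting.* Suppose quicksort places $i$ before $j$. Either they were compared directly, or a third object was declared to follow $i$ and to precede $j$. In both cases $x_i\le x_j+2d$. Counting the objects placed before and after $j$ gives $|\hat\pi_j-\pi_j|\le2dn$, which is (2).

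*Running time.* In any tournament on $N$ objects, at most $2k+1$ objects have at most $k$ predecessors, and likewise for successors. A random quicksort split therefore has both parts of size at most $7N/8$ with constant probability. So quicksort makes $O(n\log n)$ comparisons on average and $O(n^2)$ at worst. Each costs $O(n)$, and `Locate` costs $O(nm)$.

The remaining work consists of three eigenvector computations and $O(T)$ semidefinite programs of size $m^{O(1)}$, where $T\le m$. We analyze exact solutions. After rescaling by $\tau_m$, the data lie in $[-1,1]$ and $\delta\ge1/m$. Inverse polynomial accuracy, which is reached in time $m^{O(1)}$, therefore changes only the numerical constants below. $\square$

## B Proof of Proposition A.3

**Lemma B.1.** *If $x_i<x_j$, there is $z\in[x_i,x_j]$ such that, for all $k\ne i,j$,*
$$(f_{ki}-f_{kj})\operatorname{sign}(z-x_k)\ge\alpha\min\{|x_k-z|,\ x_j-x_i\}.$$

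*Proof.* For $x_k\notin[x_i,x_j]$, this is Assumption 2.1. For $x_k\in(x_i,x_j)$, the same assumption shows that $x_k\mapsto f_{ki}-f_{kj}+\alpha x_k$ is nonincreasing. Extend this map to a continuous nonincreasing function $\chi$ on $\mathbb R$, and solve $\chi(z')=\alpha z'$. The projection of $z'$ onto $[x_i,x_j]$ has the required property. $\square$

**Step 1: the signs are recovered.** Write $D=M+B+\xi$ as in Lemma A.2. Let $z_p$ be the point given by Lemma B.1 for pair $p$, and let $o_p=\operatorname{sign}(x_{j_p}-x_{i_p})$. Set $S_{pk}=o_p$ if $x_k\le z_p$, and $S_{pk}=-o_p$ otherwise.

Cut $[0,1]$ into $R$ equal intervals. Call $(p,k)$ *clear* if $|x_{i_p}-x_{j_p}|>1/R$ and the interval containing $x_k$ is at distance at least $1/R$ from $z_p$. By (P1) and (P2), all but $Cm^2/R$ entries are clear. On clear entries, $S_{pk}M_{pk}\ge\gamma/(2R)$.

Let $X_*^\pm$ be the indicator matrix of the clear entries with $S_{pk}=\pm1$. It has at most $R$ distinct columns, so $\|X_*^\pm\|_*\le\sqrt R\,m$.

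By (P3) and (7), all rows and columns of $B$ have $\ell_1$ norm at most $C\sigma\rho_mm$. The same quantity therefore bounds $\|X_*^\pm\circ B\|$. With (9), we obtain with probability at least $1-2n^{-10}$ that
$$\|X_*^\pm\circ(D-M)\|\le\delta m.$$
Then $X_*^\pm$ is feasible for (3), with $\Xi^\pm=\pm X_*^\pm\circ(D-M)$. The optimum thus satisfies $\sum(X^++X^-)\ge m^2-Cm^2/R$.

By the duality between the nuclear and operator norms, the optimum also satisfies
$$-\sqrt R\,\delta m^2\le\langle X_*^-,\Xi^+\rangle\le\langle X^+,X_*^-\circ D\rangle\le-\frac\gamma{2R}\langle X^+,X_*^-\rangle+\sqrt R\,\delta m^2.$$
Hence $\langle X^+,X_*^-\rangle\le4R^{3/2}(\delta/\gamma)m^2\le m^2/R$. The same bound holds for $\langle X^-,X_*^+\rangle$. Adding the unclear entries, we get
$$\|X-S\|_1=m^2-\sum(X^++X^-)+2\sum_{S=-1}X^++2\sum_{S=1}X^-\le Cm^2/R.$$

**Step 2: from signs to cells.** Let $\phi_k=\#\{p:z_p<x_k\}/m$ and $w=\Pi\phi$. Then $\|S_{\cdot k}-S_{\cdot l}\|_1=2m|\phi_k-\phi_l|$ and $-\frac12\Pi[(\phi_k-\phi_l)^2]\Pi=ww^\top$. All the distances involved lie in $[0,1]$, so
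$$\|\hat\Gamma-ww^\top\|_F^2\le\sum_{k,l}\big|\hat d_{kl}-|\phi_k-\phi_l|\big|\le\|X-S\|_1\le Cm^2/R.$$
Assume $\langle v,w\rangle\ge0$, as the other case gives the conclusion for $1-x$. Then
$$\|v-w\|^4\le\|v-w\|^2\|v+w\|^2\le2\|vv^\top-ww^\top\|_F^2\le8\|\hat\Gamma-ww^\top\|_F^2.$$

Let $\zeta=R^{-1/10}$. We obtain $\|v-w\|^2\le C\zeta^5m$, so all but $C\zeta m$ objects satisfy $|v_k-w_k|\le\zeta^2/8$. If two such objects have $x_l-x_k\ge\zeta$, then (P1) gives $\phi_l-\phi_k\ge\zeta^2-1/R\ge\zeta^2/2$, and hence $v_l>v_k$.

By (P1) again, the rank of each such object $k$ is within $C\zeta m$ of $mx_k$. It is assigned to the right cell unless $x_k$ is within $C\zeta$ of a cell boundary. In total, at most $C\zeta m$ objects are misplaced. This is at most $\eta\ell$ for $R$ large. $\square$

## C Proof of Proposition A.4

### C.1 A deterministic bound for one test

Let $D=M+B+\xi$ be a test matrix, and let $H$ be a set of $h$ columns. Put $g=\gamma/(2K)$. Call a row $p$

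- *positive* if $M_{ps}\ge0$ for all $s\notin H$;
- *negative* if $M_{ps}\le-g$ for all $s\notin H$;
- *quiet* if $\|B_p\|_1+|\sum_{s\notin H}\xi_{ps}|\le\delta\mu$.

The next bound does not depend on the size of $M$ on the columns in $H$.

**Lemma C.1.** *Assume that $\delta\le g/20$, $h\le\mu/16$ and $\|\xi\|\le\delta\ell\sqrt\mu$. Assume also that all but $\theta\ell^2$ rows are positive and quiet. Then the set $\mathcal S$ of negative quiet rows that are not rejected satisfies*
$$|\mathcal S|\le400\,(\delta/g)^2\,\ell^2h/\mu.$$

*Proof.* Write $\nu=\delta\ell\sqrt\mu$, and let $P$ be the set of positive quiet rows. The choice
$$u=\mathbf 1_P,\qquad Z=\mathbf 1_P\mathbf 1_{H^c}^\top,\qquad\Xi=Z\circ\xi,\qquad\Sigma=\mathbf 1_H\mathbf 1_H^\top$$
is feasible for (4). Indeed, $\Xi$ is a submatrix of $\xi$ padded with zeros, and $\min\{D_{ps},\xi_{ps}\}\ge\xi_{ps}-|B_{ps}|$ on $P\times H^c$. So the optimum has $\operatorname{tr}\Sigma\le h$.

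At the optimum, set $W_p=u_p\mathbf 1-Z_p$ and $\Lambda=\sum_{p\in\mathcal S}\sum_{s\notin H}Z_{ps}D_{ps}$. The last constraint in (4) gives
$$\Lambda\ge-\delta\mu|\mathcal S|-\mathbf 1_{\mathcal S}^\top\Xi\mathbf 1_H\ge-\delta\mu|\mathcal S|-\nu\sqrt{|\mathcal S|h}. \tag{10}$$

For $p\in\mathcal S$, we have $u_p\ge1/2$ and $\|W_p\|^2\le h$. Hence
$$\sum_{s\notin H}Z_{ps}\ge\frac{\mu-h}2-\sqrt{\mu h}\ge\frac\mu5.$$
Let $\xi'$ be $\xi$ with the columns in $H$ set to zero. Since $W_pW_p^\top\preceq\Sigma$,
$$\sum_p\langle W_p,\xi'_p\rangle^2\le\operatorname{tr}(\Sigma\,\xi'^\top\xi')\le h\nu^2.$$
The rows of $\mathcal S$ are negative and quiet. By the last two displays and the Cauchy–Schwarz inequality,
$$\Lambda\le-\frac{g\mu}5|\mathcal S|+\delta\mu|\mathcal S|+\nu\sqrt{|\mathcal S|h}. \tag{11}$$
Combining (10) and (11) yields $g\mu|\mathcal S|/10\le2\nu\sqrt{|\mathcal S|h}$, which is the claim. $\square$

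### C.2 Pools and shifts

After each round, every pool has at most $\ell/2$ candidates of positive level. This is immediate if there is no shift. After a shift, a candidate has positive level only if it had one before the round, and we conclude by induction.

At most $T\mu\le\ell/4$ candidates ever leave a pool. Each pool therefore has at least $\ell/4$ candidates of level $0$ at every draw and at the end.

By the first constraint in (4), a test rejects at most $2\theta\ell^2$ rows, so at most $4\theta\ell$ candidates fail it. A round thus raises the sum of all levels by at most $8(J+1)\theta\ell=\ell/5$. A shift lowers this sum by more than $\ell/2$. Hence there are at most $T/2$ shifts.

### C.3 Decrease of a potential

Call a candidate $i\in U_a$ *bad* if $x_i\notin I_a$, and define
$$\Phi=\sum_{i\text{ bad}}16^{-\lambda_i}\le\eta\ell.$$
Fix a round and condition on the past. Let $\Phi$ be the potential at the start of the round, and $\Phi'$ its value after line 2. We claim that
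$$\mathbb E\,\Phi'\le\Phi/8. \tag{12}$$

*Fresh entries.* The round reads entries joining a newly drawn object to a pivot or to a remaining candidate. Every entry read earlier has an index outside $G$ or an index drawn in a previous round. Given the past and the draw, the entries now read are therefore independent and have their original distributions.

*Bad columns.* Let $H$ be the set of $s$ such that some $k_s^a$ is bad. Each $k_s^a$ is uniform on at least $\ell/4$ candidates of level $0$. Hence
$$\mathbb E|H|\le4\mu\Phi/\ell,\qquad\mathbb P\big[|H|>\mu/16\big]\le64\eta. \tag{13}$$

*Signs.* Consider a row $(i,j)$ whose pivot is in its correct cell. For $s\notin H$, every $k_s^a$ lies in $I_a$. Applying Assumption 2.1 and Lemma A.2 to each line of the table gives two facts.

- If $i$ is also in its correct cell, the second argument of the vote lies between the other two. The row is then positive.
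- If $x_i$ is in the targeted region, the third argument lies between the other two, at distance at least $1/K$ from the second. The row is then negative.

In particular, all but $2\eta\ell^2\le\theta\ell^2/2$ rows of each test are positive. Every bad candidate is targeted by one of the two tests of its pool.

*Quiet rows.* Fix a row whose candidate is in the pool before the draw. If that candidate is drawn, count the quantities below as zero. By (P3), a given entry of the row involves an outlier with probability at most $Ct_m$ over the draw. Lemma A.2, (7) and $m/\log n\le C\mu$ then give
$$\mathbb E\Big[\|B_p\|_1+\Big|\sum_{s\notin H}\xi_{ps}\Big|\Big]\le C\sigma\rho_m\mu+4\sigma\rho_m\sqrt{\frac{\mu m}{\log n}}\le C\sigma\rho_m\mu.$$
So the row fails to be quiet with probability at most $C/C_0$.

*Operator norm.* Split the rows of a test into $\ell$ classes in which no candidate and no pivot is repeated. Within a class, the entries are independent. By (9), with probability at least $1-n^{-9}$,
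$$\|\xi\|^2\le\ell\cdot C\sigma^2\rho_m^2m^2/\log n\le\delta^2\ell^2\mu.$$

*Proof of (12).* Call the round *regular* if the assumptions of Lemma C.1 hold for all $2(J+1)$ tests. By the bounds above and Markov's inequality, it is irregular with probability at most $64\eta+C/C_0+n^{-8}$. In every case, $\Phi'\le\Phi$.

In a regular round, consider a bad candidate that passes the test targeting it. Fewer than $\ell/2$ of its rows are rejected, and at most $\ell/4$ have a misplaced pivot. So at least $\ell/4$ of its rows are negative and not rejected. One of two cases must occur.

- At least $\ell/8$ of its rows are not quiet. For each candidate, this has probability at most $C/C_0$.
- At least $\ell/8$ of its rows belong to $\mathcal S$. By Lemma C.1, at most $C(\delta/\gamma)^2\ell|H|/\mu$ candidates are in this case, and each has weight at most $1$ in $\Phi'$.

Every other bad candidate leaves the pool or has its weight divided by $16$. With (13), we obtain
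$$\mathbb E\,\Phi'\le\Big(\frac1{16}+64\eta+\frac C{C_0}+n^{-8}+C\frac{\delta^2}{\gamma^2}\Big)\Phi\le\frac\Phi8.$$

*Conclusion.* A shift multiplies the potential by at most $16$. Let $\Phi_t$ be the potential and $N_t$ the number of shifts after $t$ rounds. By (12), the process $8^t16^{-N_t}\Phi_t$ is a supermartingale. Since $N_T\le T/2$,
$$\mathbb P[\Phi_T\ge1]\le4^T8^{-T}m\le n^{-4}.$$
When $\Phi_T<1$, no bad candidate has level $0$. $\square$

## D Proof of Theorem 2.3

We use transpositions, as in [Issartel et al., 2024], together with the two-point distributions that are standard in heavy-tailed mean estimation [Devroye et al., 2016].

Let $d=\lfloor n(r\wedge1)/100\rfloor\ge1$. Choose $N=\lfloor n/8\rfloor$ disjoint pairs of the form $\{a,a+d\}$ in $\{2,\dots,n\}$. For $\omega\in\{0,1\}^N$, let $\pi^\omega$ exchange the two members of pair $s$ whenever $\omega_s=1$.

These permutations all fix $1$, so their mutual $L_{\max}$ distances are at least $d/n$. By the triangle inequality, an error below $d/(2n)$ identifies $\omega$. It remains to show that identification fails with probability at least $1/3$.

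Let $f^\omega$ be the mean matrix under $\pi^\omega$, let $\Delta^\omega=f^\omega-f^0$, and put $u=\log(n)/n$. Then
$$|\Delta^\omega_{ij}|\le\Delta:=\frac{2\alpha d}n\le\frac{\sigma\rho_n}{50}\le0.06\,\sigma\max\big\{\sqrt u,\ (u\vee\varepsilon)^{1-1/q}\big\}.$$

**Case 1: the maximum is $\sqrt u$.** Let $A_{ij}=f^0_{ij}\pm\sigma/2$ with probabilities $1/2\pm\Delta^\omega_{ij}/\sigma$. The mean is $f^\omega_{ij}$, and the noise is bounded by $\sigma$. If $\omega$ is a unit vector $e_s$, at most $2n$ entries have a different law from that under $\omega=0$. Hence
$$KL(\mathbb P_{e_s}\,\|\,\mathbb P_0)\le8n\Delta^2/\sigma^2\le0.03\log n.$$
By Fano's inequality, $s$ is misidentified with average probability at least $1-(0.03\log n+\log2)/\log N\ge1/3$.

In the remaining cases, the maximum is $(u\vee\varepsilon)^{1-1/q}$. Let $t=(u\vee\varepsilon)/8$, draw independent $b_{ij}\sim\mathrm{Bernoulli}(t)$, and set
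$$A_{ij}=f^0_{ij}+b_{ij}\Delta^\omega_{ij}/t. \tag{14}$$
The mean is $f^\omega_{ij}$, and the noise has $L^q$ norm at most $2\Delta t^{1/q-1}\le\sigma$. So (14) is an instance of (1) without outliers.

**Case 2: $u\ge\varepsilon$.** Call a pair *silent* if $b_{ij}=0$ on all entries that meet it. This has probability $p=(1-t)^{2n-3}\ge n^{-1/2}$. Two given pairs are both silent with probability $p^2(1-t)^{-4}$. By the second moment method, a silent pair exists with probability at least
$$\big((Np)^{-1}+(1-t)^{-4}\big)^{-1}\ge2/3.$$
If pair $s$ is silent, then $A$ does not depend on $\omega_s$. For uniform $\omega$, identification therefore fails with probability at least $1/3$.

**Case 3: $\varepsilon>u$.** Take $\omega=e_1$. The matrix (14) differs from $f^0$ on at most $2nt=\varepsilon n/4$ unordered pairs on average. With probability at least $3/4$, it differs on at most $\varepsilon n$ pairs. Every such matrix is also a valid observation for $\omega=0$, with zero noise and deterministic outliers.

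Suppose an estimator returns $e_1$ with probability above $2/3$ under (14). Then it returns $e_1$ with probability at least $3/4-1/3>1/3$ on one of these matrices. It thus fails on an instance with $\omega=0$. $\square$

## E Proof of Proposition 4.1

Let $\varpi$ be a uniform permutation giving the relative order of the objects $1,\dots,n-1$. Object $n$ comes first in experiment $\mathsf L$ and last in experiment $\mathsf R$. With independent uniform variables $U_{ij}$, set for $i,j<n$
$$A_{ij}=-\frac{\sigma^2}\alpha\,\mathbf 1\Big\{U_{ij}\le\frac{|\varpi_i-\varpi_j|}{\kappa^2n}\Big\},\qquad A_{ni}=-\frac\alpha2+\sigma z_{\varpi_i}.$$
The signs $z_k$ are independent. Their mean is $(1/2-k/n)/\kappa$ in $\mathsf L$ and the opposite in $\mathsf R$. Both experiments have signal $F_0$ and variances at most $\sigma^2$.

Start from $\mathsf L$. The reversed sequence $z'_k=z_{n-k}$ has the law of the signs in $\mathsf R$, and it has as many plus signs as $z$. Let $\varphi$ send the location of the $j$-th plus of $z$ to that of the $j$-th plus of $z'$, and likewise for minus signs.

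With probability $1-o(1)$, all partial sums of $z$ and $z'$ are at most $n/\kappa$ in absolute value. The $j$-th occurrence of either sign is then within $n/\kappa$ of $2j$. So $|\varphi(k)-k|\le2n/\kappa$ for all $k$.

The permutation $\varpi'=\varphi\circ\varpi$ is uniform and independent of $z'$, and $z_{\varpi_i}=z'_{\varpi'_i}$. The adversary draws $U$ from its conditional law given the data and $\varpi$. It then recomputes the entries $A_{ij}$, $i,j<n$, with $\varpi'$ in place of $\varpi$.

Each of these entries changes independently with probability at most $4/\kappa^3$. With probability $1-o(1)$, at most $5n/\kappa^3$ entries change in every row. If this budget would be exceeded, the adversary does nothing.

The recomputed matrix and $\varpi'$ have exactly the joint law of the uncorrupted experiment $\mathsf R$. We have thus coupled the two experiments so that their observations coincide with probability $1-o(1)$. Object $n$ and the object with $\varpi_i=1$ show that the two orderings are at $L_{\max}$ distance at least $1-2/\kappa-2/n\ge1/2$. Any estimator therefore has error at least $1/4$, with probability at least $1/2-o(1)$, in one of the two experiments. $\square$
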